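# Which control costs admit a mean-field limit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deterministic optimal control of $N$ interacting agents, with a continuous interaction field and a convex superlinear control cost $\psi$. Fornasier, Lisini, Orrieri and Savaré identified the $\Gamma$-limit as $N\to\infty$ when $\psi$ is comparable to a radial doubling function and the initial distribution has the corresponding moment. We show that, among finite costs, both hypotheses are necessary if the limit is to hold for all fields of linear growth. We also find the exact conditions for smaller classes of fields. For pair interactions of linear growth no moment beyond the first is needed, and the condition is that $\log(1+\psi)$ be Lipschitz. For bounded fields and controls acting on all coordinates, it is that $\psi$ be finite. The convergence results assume a domination bound on the running cost. When one of the conditions fails, we construct problems in the corresponding class whose mean-field value lies below the values of all finite systems, whatever their initial positions, by an arbitrarily large amount.

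**Keywords:** mean-field optimal control, $\Gamma$-convergence, Lavrentiev gap, doubling condition, Osgood condition

## 1. Introduction

Large populations of interacting agents, such as the flocks of [6], are usually too expensive to optimize directly. One therefore replaces them by a continuum and optimizes that instead. This is justified only if a finite population can reproduce, approximately, whatever the continuum can do.

We examine this requirement for the systems
$$\dot x_i=F^N(x_i,\boldsymbol x)+u_i,\qquad i=1,\dots,N,\tag{1.1}$$
with cost
$$\mathcal E^N(\boldsymbol x,\boldsymbol u)=\frac1T\int_0^T\frac1N\sum_{i=1}^N\big(L^N(x_i,\boldsymbol x)+\psi(u_i)\big)\,dt.\tag{1.2}$$
Their mean-field counterpart is the equation
$$\partial_t\mu_t+\nabla\cdot\big((F(x,\mu_t)+v_t)\mu_t\big)=0,\tag{1.3}$$
with control measure $\nu=v\mu$ and cost
$$\mathcal E(\mu,\nu)=\frac1T\int_0^T\!\!\int\big(L(x,\mu_t)+\psi(v_t(x))\big)\,d\mu_t(x)\,dt.\tag{1.4}$$

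Fornasier, Lisini, Orrieri and Savaré [7] obtained (1.4) as the $\Gamma$-limit of (1.2) for merely continuous $F$ of linear growth. They assume that $\psi$ is *moderated*, that is, comparable to a radial doubling function $\phi$, and that $\mu_0$ has a finite $\phi$-moment. This excludes exponential costs, anisotropic costs such as $u_1^2+u_2^4$, and quadratic costs with initial data of infinite variance. We ask for which costs the limit actually holds. For finite costs and controls acting on all coordinates, the answer is as follows.

**Theorem 1.1.** *Let $\psi:\mathbb R^d\to[0,\infty)$ be convex and superlinear, with $\psi(0)=0$. Consider initial measures with finite first moment and running costs satisfying the bound (3.3) below. The $\Gamma$-convergence of $\mathcal E^N$ to $\mathcal E$ holds:*

1. *for all continuous fields of linear growth, at a given $\mu_0$, if and only if $\psi$ is moderated and $\int\psi\,d\mu_0<\infty$;*
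2. *for all fields $F(x,\mu)=\int K(x,y)\,d\mu(y)$ with continuous $K$ of linear growth, and all $\mu_0$, if and only if $\log(1+\psi)$ is Lipschitz;*
3. *for all bounded continuous fields and all $\mu_0$, with no further condition.*

*In the counterexamples for (1) and (2), suitable bounded running costs make the mean-field value smaller than every finite agent value by any prescribed amount.*

Section 3 also treats control constraints and controls restricted to a subspace. When at least two coordinates are uncontrolled, it shows that Osgood's condition is exactly the regularity of $F$ that makes all costs acceptable, for running costs of linear growth.

Apart from [7], the consistency results closest to ours rest on stability of the state equation. Fornasier and Solombrino [8] work with locally Lipschitz feedback controls. Lacker [9] allows degenerate diffusion and assumes Lipschitz coefficients. Cavagnari, Lisini, Orrieri and Savaré [4] treat compact control sets and Lipschitz dynamics. Selective controls are considered in [2], and rates of convergence for Lipschitz data in [5, 11]. For merely continuous fields we know of no earlier improvement of the hypotheses of [7], and of no necessary condition.

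Our positive results use the main idea of [7]: sample the trajectories given by the superposition principle, and let the controls absorb the error in the field. For (3) we first slow down the whole population, in the spirit of the reparametrizations used for autonomous variational problems [1]. In the Osgood case we keep the controls fixed and compare trajectories, as in [4, 9].

The negative results are a form of the Lavrentiev phenomenon [10], with finite populations in the role of regular competitors. Most of them come from one mechanism. The population contains infinitely many groups, and each can hold its position cheaply only while the next one holds its own. A continuum can maintain the whole chain. In a finite population the last group has no successor, and its failure propagates back to groups of fixed positive mass.

Our conditions are sharp for classes of fields, and particular fields may behave better. We do not determine, for instance, whether the condition in (2) remains necessary for convolution kernels.

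Section 2 collects the properties of convex costs that we need, and Section 3 states the results. Section 4 constructs finite approximations, and Section 5 proves lower bounds for finite systems. The main theorems are proved in Section 6.

## 2. Notation and preliminary results

We fix $T>0$ and a subspace $U\ne\{0\}$ of $\mathbb R^d$. The uniform probability measure on $[0,T]$ is denoted by $\lambda$.

### 2.1. Probability measures

The space $\mathcal P_1$ consists of the probability measures on $\mathbb R^d$ with $\mathsf r(\mu):=\int|x|\,d\mu<\infty$, and carries the Wasserstein distance $W_1$. For $\boldsymbol x\in(\mathbb R^d)^N$ we write $\mu[\boldsymbol x]=\frac1N\sum_i\delta_{x_i}$.

Let $G$ be continuous on $\mathbb R^d\times\mathcal P_1$. A sequence of continuous maps $G^N(x,\boldsymbol y)$, symmetric in $\boldsymbol y\in(\mathbb R^d)^N$, *converges to $G$* if
$$\sup\big\{|G^N(x,\boldsymbol y)-G(x,\mu[\boldsymbol y])|:\ |x|\le R,\ \mu[\boldsymbol y]\in\mathcal K\big\}\to0\tag{2.1}$$
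for every $R$ and every compact $\mathcal K\subset\mathcal P_1$. This is equivalent to [7, Definition 2.1]. The simplest example is given by the *restrictions* $G^N(x,\boldsymbol y)=G(x,\mu[\boldsymbol y])$.

### 2.2. Moderated and tame costs

Throughout, $\psi:U\to[0,\infty]$ is convex, lower semicontinuous and superlinear, with $\psi(0)=0$. We fix $c_\psi$ such that
$$|u|\le c_\psi(1+\psi(u))\qquad\text{for all }u\in U,\tag{2.2}$$
and we set
$$\psi_r(u):=\sup\{\psi(u+e):e\in U,\ |e|\le r\},\qquad\bar\psi(r):=\psi_r(0).$$
The function $\bar\psi$ is convex, nondecreasing and superlinear.

**Definition 2.1.** Following [7], we call $\psi$ *moderated* if there are $C>0$ and a strictly convex, superlinear $\phi\in C^1([0,\infty))$, with $\phi(0)=\phi'(0)=0$, such that
$$\phi(2r)\le C(1+\phi(r)),\qquad\phi(|u|)-1\le\psi(u)\le C(1+\phi(|u|)).$$
We call $\psi$ *tame* if it is finite and $\log(1+\psi)$ is Lipschitz on $U$.

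**Lemma 2.2.** *A finite $\psi$ is moderated if and only if, for some $C$,*
$$\bar\psi(2|u|)\le C(1+\psi(u))\qquad\text{for all }u\in U.\tag{2.3}$$
*In that case $1+\phi$ and $1+\bar\psi$ are comparable.*

*Proof.* If $\psi$ is moderated, then $\phi-1\le\bar\psi\le C(1+\phi)$, and (2.3) follows from the doubling of $\phi$.

Conversely, (2.3) makes $\bar\psi$ doubling, and makes $1+\bar\psi(|u|)$ comparable to $1+\psi(u)$. The function
$$\phi_0(r):=\int_{r-1}^r\bar\psi(s_+)\,ds+\sqrt{1+r^2}-1$$
is strictly convex and $C^1$, with $\phi_0(0)=\phi_0'(0)=0$. It lies between $\bar\psi((r-1)_+)$ and $\bar\psi(r)+r$, so $1+\phi_0$ is comparable to $1+\bar\psi$. A small multiple of $\phi_0$ has the required properties. $\square$

**Lemma 2.3.** *If $\psi$ is not tame, there is a unit vector $\xi\in U$ such that for all $\varepsilon,M>0$ some $a\in U$ satisfies*
$$\psi(a)<\infty,\qquad\psi(a+\varepsilon\xi)>M(1+\psi(a)).\tag{2.4}$$
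*If $\psi$ is not finite, $a$ can be taken in a fixed bounded set.*

*Proof.* If $\psi$ is not finite, choose $\xi$ with $r_*:=\sup\{r\ge0:\psi(r\xi)<\infty\}<\infty$, and take $a=(r_*-\varepsilon/2)_+\,\xi$.

Let $\psi$ be finite, and suppose that the assertion fails for every $\xi$. For each $\xi$ there are then $\varepsilon,M$ such that, at every point of differentiability,
$$\partial_\xi\psi(a)\le\frac{\psi(a+\varepsilon\xi)-\psi(a)}\varepsilon\le\frac M\varepsilon(1+\psi(a)).$$
Apply this to an orthonormal basis of $U$ and to its opposite. The locally Lipschitz function $\log(1+\psi)$ then has bounded gradient, so $\psi$ is tame. $\square$

By these two lemmas, every moderated cost is tame.

## 3. The optimal control problem and main results

**The constraints (state equations).** A field $F:\mathbb R^d\times\mathcal P_1\to\mathbb R^d$ is *admissible* if it is continuous and, for some $A$ and all $x,\mu,\mu'$,
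$$|F(x,\mu)|\le A(1+|x|+\mathsf r(\mu)),\qquad F(x,\mu)-F(x,\mu')\in U.\tag{3.1}$$
The fields $F^N$ are assumed to converge to $F$ and to satisfy
$$|F^N(x,\boldsymbol y)|\le A(1+|x|+\mathsf r(\mu[\boldsymbol y])),\qquad F^N(x,\boldsymbol y)-F(x,\mu)\in U.\tag{3.2}$$
These are the growth and compatibility conditions of [7]. A *pair field* is an admissible field of the form
$$F(x,\mu)=\int K(x,y)\,d\mu(y),\qquad K\text{ continuous},\quad|K(x,y)|\le A(1+|x|+|y|).$$

**Cost functionals.** The running cost $L:\mathbb R^d\times\mathcal P_1\to[0,\infty)$ is continuous, and the functions $L^N\ge0$ converge to $L$. We assume that for every compact $\mathcal K\subset\mathcal P_1$
$$L(x,\mu')\le C_{\mathcal K}\big(1+|x|+L(x,\mu)\big)\qquad\text{for }x\in\mathbb R^d,\ \mu,\mu'\in\mathcal K.\tag{3.3}$$
This holds for bounded $L$, for any $L$ independent of $\mu$, and for the variance costs of [7]. Condition (3.3) is not listed in [7]. However, Step 6 of the proof of Theorem 3.2 there uses a global comparison of running costs, which (2.1) alone does not provide.

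**The minimum problems.** Let $\mathscr A^N$ be the set of absolutely continuous solutions $(\boldsymbol x,\boldsymbol u)$ of (1.1) with $u_i\in L^1([0,T];U)$ and finite cost. Let $\mathscr A(\mu_0)$ be the set of pairs $(\mu,\nu)$ of finite cost such that $\mu\in AC([0,T];\mathcal P_1)$ starts at $\mu_0$, $\nu=v_t(x)\,\mu_t(dx)\lambda(dt)$ for a Borel $U$-valued field $v$, and (1.3) holds in distributions. Put
$$E^N(\boldsymbol x_0):=\inf\{\mathcal E^N(\boldsymbol x,\boldsymbol u):(\boldsymbol x,\boldsymbol u)\in\mathscr A^N,\ \boldsymbol x(0)=\boldsymbol x_0\},\qquad E(\mu_0):=\inf_{\mathscr A(\mu_0)}\mathcal E.$$
A sequence $(\boldsymbol x^N,\boldsymbol u^N)$ *converges to* $(\mu,\nu)$ if $\mu[\boldsymbol x^N(t)]\to\mu_t$ in $\mathcal P_1$, uniformly in $t$, and the measures $\frac1N\sum_iu^N_i(t)\,\delta_{x_i^N(t)}(dx)\lambda(dt)$ converge weakly* to $\nu$.

We recall the parts of [7] that do not depend on the growth of $\psi$.

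**Proposition 3.1** ([7, Theorems 3.1 and 3.2]). *Suppose that $(\boldsymbol x^N,\boldsymbol u^N)\in\mathscr A^N$ have bounded costs and that $\mu[\boldsymbol x^N(0)]\to\mu_0$ in $\mathcal P_1$. Then a subsequence converges to an element of $\mathscr A(\mu_0)$. Along any subsequence with limit $(\mu,\nu)$ we have $\liminf\mathcal E^N(\boldsymbol x^N,\boldsymbol u^N)\ge\mathcal E(\mu,\nu)$.*

This is stated in [7] for moderated costs. It extends to every $\psi$ by monotone convergence, because $\psi$ is an increasing limit of moderated costs [7, Lemma 2.3]. Thus $\Gamma$-convergence depends only on the existence of recovery sequences.

**Definition 3.2.** Let $F$ be admissible and let $\mu_0\in\mathcal P_1$.

- $F$ is *consistent at $\mu_0$* if, for all $F^N,L,L^N$ as above, every $(\mu,\nu)\in\mathscr A(\mu_0)$ is the limit of a sequence $(\boldsymbol x^N,\boldsymbol u^N)\in\mathscr A^N$ with $\limsup\mathcal E^N(\boldsymbol x^N,\boldsymbol u^N)\le\mathcal E(\mu,\nu)$.
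- $F$ *has a gap at $\mu_0$* if for every $\Delta>0$ there is a bounded continuous $L\ge0$ such that, with $F^N,L^N$ the restrictions of $F,L$,
$$E(\mu_0)+\Delta\le E^N(\boldsymbol x_0)<\infty\qquad\text{for every }N\text{ and every }\boldsymbol x_0\in(\mathbb R^d)^N.$$

By Proposition 3.1, consistency gives $E^N(\boldsymbol x_0^N)\to E(\mu_0)$ for suitably chosen initial data converging to $\mu_0$. A gap excludes this for every choice of initial data.

**Main results.** The first assertion of the next theorem is the result of [7]. The second is its converse.

**Theorem 3.3 (General fields).** *Let $\psi$ be finite and let $\mu_0\in\mathcal P_1$. If $\psi$ is moderated and $\int\bar\psi(|x|)\,d\mu_0<\infty$, every admissible field is consistent at $\mu_0$. Otherwise some admissible field has a gap at $\mu_0$.*

**Theorem 3.4 (Pair fields).** *If $\psi$ is tame, every pair field is consistent at every $\mu_0\in\mathcal P_1$. Otherwise some pair field with a $C^\infty$ kernel has a gap at some $\mu_0\in\mathcal P_1$.*

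**Theorem 3.5 (Bounded fields).** *Suppose that $U=\mathbb R^d$ and $\psi$ is finite, or that $U\ne\mathbb R^d$ and $\psi$ is tame. Then every bounded admissible field is consistent at every $\mu_0\in\mathcal P_1$. In all other cases some bounded admissible field has a gap at some $\mu_0\in\mathcal P_1$.*

Finally, let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, vanishing exactly at $0$. We say that $F$ *has modulus $\omega$* if, for some $C$,
$$|F(x,\mu)-F(x',\mu')|\le C\,\omega\big(|x-x'|+W_1(\mu,\mu')\big).$$
The modulus is *Osgood* if $\int_0^1dr/\omega(r)=\infty$.

**Theorem 3.6 (Prescribed modulus).**

1. *If $\psi$ is tame, every admissible field with modulus $\omega$ is consistent at every $\mu_0\in\mathcal P_1$.*
2. *If $\omega$ is Osgood, the same holds for every $\psi$, provided we only consider running costs with $L(x,\mu)\le C(1+|x|+\mathsf r(\mu))$.*
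3. *If $\psi$ is not tame, $\omega$ is not Osgood, and $\dim U\le d-2$, then some bounded pair field with modulus $\omega$ has a gap at a compactly supported $\mu_0$.*

### 3.1. Examples

The costs $|u|^p$, $p>1$, are moderated. The costs $u_1^2+u_2^4$ and $\cosh|u|-1$ are tame but not moderated. The cost $e^{|u|^2}-1$ is finite but not tame. A constraint $|u|\le1$ makes $\psi$ take the value $\infty$.

**First order systems.** A continuous kernel $H(x-y)$ of linear growth defines a pair field when $U=\mathbb R^d$. It is consistent for all tame costs, and for all finite costs if $H$ is bounded. On the other hand, Theorem 3.3 gives gaps already for $d=1$ and $\psi(u)=u^2$, at every $\mu_0\in\mathcal P_1$ of infinite variance.

**Second order systems.** Let $x=(q,p)$ and $U=\{q=0\}$. The Cucker–Smale model has kernel
$$K\big((q,p),(q',p')\big)=\big(p,\,-a(|q-q'|)(p-p')\big).$$
For bounded continuous $a$, Theorem 3.4 gives consistency for every tame cost and every $\mu_0\in\mathcal P_1$.

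## 4. Approximation by finitely many agents

### 4.1. The superposition principle

An *ensemble* for $F$ is a random element $(X,u)$ of $C([0,T];\mathbb R^d)\times L^1([0,T];U)$ such that $\mathbb E[\|X\|_\infty+\int\psi(u)\,d\lambda]<\infty$ and, almost surely, $X$ is absolutely continuous with
$$\dot X_t=F(X_t,\mu_t)+u_t,\qquad\mu_t:=\operatorname{law}(X_t).$$
Its control measure $\nu$ and its cost $\mathcal C$ are defined by
$$\int\zeta\cdot d\nu=\mathbb E\int\zeta(t,X_t)\cdot u_t\,d\lambda,\qquad\mathcal C(X,u)=\mathbb E\int\big(L(X_t,\mu_t)+\psi(u_t)\big)\,d\lambda.$$
The induced pair $(\mu,\nu)$ solves (1.3), with $v$ the conditional expectation of $u_t$ given $(t,X_t)$. Jensen's inequality gives $\mathcal E(\mu,\nu)\le\mathcal C(X,u)$.

The superposition principle [3, Theorem 3.4] provides a converse. It states that a narrowly continuous probability solution of $\partial_t\mu+\nabla\cdot(w\mu)=0$, with $\iint|w|\,d\mu_t\,dt<\infty$, is the family of marginals of a random integral curve of $w$. Take $w=F+v$ and $u_t=v_t(X_t)$. Then *every $(\mu,\nu)\in\mathscr A(\mu_0)$ is induced by an ensemble with $\mathcal C(X,u)=\mathcal E(\mu,\nu)$.*

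Let $\mathcal E^+(\mu,\nu)$ be the infimum of $\limsup\mathcal E^N$ over sequences in $\mathscr A^N$ converging to $(\mu,\nu)$. By (2.2), control measures of bounded cost have bounded total variation, so weak* convergence is metrizable on them. A diagonal argument shows that $\mathcal E^+$ is sequentially lower semicontinuous, and that the infimum is attained when finite. Consistency therefore amounts to $\mathcal E^+\le\mathcal E$ on $\mathscr A(\mu_0)$.

### 4.2. Truncation and sampling

Given an ensemble, put $Y:=\|X\|_\infty+\int|u|\,d\lambda$. We consider integers $R$ with $\mathbb P(Y\le R)\ge\frac12$. Let $\mathbb P_R$ be $\mathbb P$ conditioned on $\{Y\le R\}$, and let $\mu^R_t$ be the law of $X_t$ under $\mathbb P_R$. Then
$$\sup_t\int(1+R+|y|)\,d|\mu_t^R-\mu_t|(y)\le\varepsilon_R:=\mathbb E\big[(1+R+Y)\big(2\,\mathbb P(Y>R)+\mathbf 1_{Y>R}\big)\big].\tag{4.1}$$
Since $\mathbb EY<\infty$, we have $R\,\mathbb P(Y>R)\to0$, and hence $\varepsilon_R\to0$. In particular $\sup_tW_1(\mu^R_t,\mu_t)\le\varepsilon_R\to0$. The errors
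$$e^R_t:=\mathbf 1_{Y\le R}\big(F(X_t,\mu_t)-F(X_t,\mu^R_t)\big)$$
therefore tend to zero pointwise. By (3.1) they belong to $U$.

**Lemma 4.1.** *Let $\psi$ be finite and let $(X,u)$ be an ensemble of finite cost. Suppose that a random variable $\rho$ satisfies*
$$\sup_{R,t}|e^R_t|\le\rho,\qquad\mathbb E\int\psi_{\rho+1}(u_t)\,d\lambda<\infty.\tag{4.2}$$
*Then $\mathcal E^+(\mu,\nu)\le\mathcal C(X,u)$.*

*Proof.* STEP 1: (**Truncation.**) Under $\mathbb P_R$, the pair $(X,u+e^R)$ is an ensemble. Denote its induced pair by $(\mu^R,\nu^R)$ and its cost by $\mathcal C_R$. The measures $\mu_t^R$ and $\mu_t$ form a compact subset of $\mathcal P_1$. Thus (2.2), (3.3) and (4.2) allow dominated convergence, which gives $\nu^R\rightharpoonup^*\nu$ and $\mathcal C_R\to\mathcal C(X,u)$. It suffices to prove $\mathcal E^+(\mu^R,\nu^R)\le\mathcal C_R$ for fixed $R$.

STEP 2: (**Sampling.**) Take independent copies $(X^i,u^i)$ of $(X,u+e^R)$ under $\mathbb P_R$, and put $\boldsymbol x^N=(X^1,\dots,X^N)$. Almost surely, the empirical law of the paths converges weakly. As the paths are bounded by $R$, it also converges in the Wasserstein distance of the uniform norm. Hence $\sup_tW_1(\mu[\boldsymbol x^N(t)],\mu_t^R)\to0$.

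Apply the strong law of large numbers to a countable dense set of test functions, and to $\int\psi_{1/n}(u^i)\,d\lambda$ for each $n\ge1$. We can then fix a realization for which, in addition, the control measures converge to $\nu^R$ and the averages of these integrals converge to their expectations.

The paths $\boldsymbol x^N$ solve (1.1) with the controls
$$u^N_i(t):=u^i_t+F(X^i_t,\mu_t^R)-F^N(X^i_t,\boldsymbol x^N(t))\in U.$$
By (2.1) and the continuity of $F$, the corrections tend to zero uniformly in $i$ and $t$. So $(\boldsymbol x^N,\boldsymbol u^N)$ converges to $(\mu^R,\nu^R)$. Using (2.1) also for $L^N$, we get for every $n$
$$\limsup_N\mathcal E^N(\boldsymbol x^N,\boldsymbol u^N)\le\mathbb E_R\int\big(L(X_t,\mu^R_t)+\psi_{1/n}(u_t+e_t^R)\big)\,d\lambda.$$
As $n\to\infty$ the right side tends to $\mathcal C_R$, by (4.2) and the continuity of $\psi$. $\square$

## 5. Lower bounds for finite systems

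To remain on a set transversal to $U$ against a drift $-b$, an agent must pay $\psi(b)$ per unit time. The first lemma gives a version of this fact that allows the agent to leave and return, and allows a perturbation of the drift.

**Lemma 5.1.** *Let $V$ be a linear complement of $U$, let $Z$ be a compact subset of a translate of $V$, and let $\Omega\supset Z$ be open. Fix $b\in U$, $0\le g<\psi(b)$ and $D,\eta>0$. There are $C>0$ and $\chi\in C_c^\infty(\Omega;[0,1])$, equal to $1$ on $Z$, with the following property.*

*Let $x\in AC([0,T];\mathbb R^d)$, $u\in L^1([0,T];U)$, $\kappa\in AC([0,T];[0,1])$ and $s\in C([0,T];[0,\infty))$ satisfy*
$$\operatorname{dist}(\dot x-u+b,V)\le Ds,\qquad|\dot x-u|\le D(1+s)\qquad\text{a.e. on }\{x\in\Omega,\ \kappa>0\}.\tag{5.1}$$
*Then*
$$g\int\kappa\,\chi(x)\,d\lambda\le2\int_{\{x\in\Omega\}}\psi(u)\,d\lambda+C\int\kappa s\,d\lambda+\eta\Big(1+\int|\dot\kappa|\,d\lambda\Big).\tag{5.2}$$

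*Proof.* Since $\psi$ is the supremum of its affine minorants, there is a linear form $\ell$ on $U$ with $\psi(u)\ge g+\ell(u-b)$ for all $u\in U$. Extend it to $\mathbb R^d$ so that it vanishes on $V$. Wherever (5.1) holds,
$$g\le\psi(u)-\ell(\dot x)+\ell(\dot x-u+b)\le\psi(u)-\ell(\dot x)+|\ell|Ds.\tag{5.3}$$

Let $Z\subset z+V$, and choose $\beta\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on $Z$. For $\delta>0$ put
$$\Theta(y):=\delta\tanh\frac{\ell(y-z)}\delta,\qquad\chi(y):=\beta(y)\cosh^{-2}\frac{\ell(y-z)}\delta.$$
Then $\chi=1$ on $Z$, $|\Theta|\le\delta$, and $\chi(x)\ell(\dot x)=\beta(x)\frac d{dt}\Theta(x)$. Integration by parts gives
$$\Big|\int\kappa\,\chi(x)\,\ell(\dot x)\,d\lambda\Big|\le\delta\Big(\frac2T+\int|\dot\kappa|\,d\lambda+\|\nabla\beta\|_\infty\int_{\{x\in\Omega\}}\kappa|\dot x|\,d\lambda\Big).$$
On $\{x\in\Omega\}$ we have $\kappa|\dot x|\le c_\psi\psi(u)+c_\psi+D+D\kappa s$.

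Multiply (5.3) by $\kappa\chi(x)$ and integrate. We obtain (5.2) with $C=|\ell|D+1$ as soon as $\delta$ is small enough in terms of $T,\beta,c_\psi,D,\eta$. $\square$

For $(\boldsymbol x,\boldsymbol u)\in\mathscr A^N$ we write
$$\mu^N_t:=\mu[\boldsymbol x(t)],\qquad\mathcal J:=\frac1N\sum_i\int\psi(u_i)\,d\lambda.$$
The second lemma is the chain argument described in the Introduction.

**Lemma 5.2.** *Let $F$ be admissible, with restrictions $F^N$. Suppose that continuous functions $m_k:\mathcal P_1\to[0,\infty)$ and positive numbers $S_k\to\infty$ satisfy:*

1. *some ensemble for $F$ starting at $\mu_0$ has $m_k(\mu_t)=1$ for all $k$ and all $t\ge T/2$;*
2. *for every ball, all but finitely many $m_k$ vanish on the measures supported in it;*
3. *for all $k$, all $N$ and all $(\boldsymbol x,\boldsymbol u)\in\mathscr A^N$,*
$$S_k\int m_k(\mu^N_t)\,d\lambda\le3(1+\mathcal J)+\frac{S_{k+1}}2\int m_{k+1}(\mu^N_t)\,d\lambda.\tag{5.4}$$

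*Then $F$ has a gap at $\mu_0$.*

*Proof.* A finite system stays in a ball, so by (2) the left side of (5.4) vanishes for large $k$. Backward induction gives
$$S_k\int m_k(\mu_t^N)\,d\lambda\le6(1+\mathcal J)\qquad\text{for every }k.\tag{5.5}$$
Given $M>0$, choose $k$ with $S_k\ge6M$ and put $L(x,\mu):=M(1-m_k(\mu))_+$. Every finite system has cost at least
$$M-M\int m_k(\mu^N_t)\,d\lambda+\mathcal J\ge M-1.$$
The ensemble in (1) gives $E(\mu_0)\le M/2+\mathbb E\int\psi(u)\,d\lambda$. The last term is finite and independent of $M$, and $M$ is arbitrary. $\square$

## 6. Proof of the main theorems

### 6.1. $\Gamma$-convergence

We first prove all the consistency assertions. Fix $(\mu,\nu)\in\mathscr A(\mu_0)$ and an ensemble inducing it with $\mathcal C(X,u)=\mathcal E(\mu,\nu)$.

**Moderated costs (Theorem 3.3).** By (3.1) and Gronwall's inequality, the errors $e^R$ are bounded by $\rho=C(1+|X_0|+\int|u|\,d\lambda)$. The doubling of $\bar\psi$, Jensen's inequality and (2.3) give
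$$\int\psi_{\rho+1}(u)\,d\lambda\le\int\bar\psi(|u|+\rho+1)\,d\lambda\le C'\Big(1+\bar\psi(|X_0|)+\int\psi(u)\,d\lambda\Big).$$
The right side is integrable, so Lemma 4.1 applies.

**Tame costs (Theorems 3.4, 3.5 and 3.6(1)).** For some $c$ we have $1+\psi_r\le e^{cr}(1+\psi)$. Hence (4.2) holds whenever the errors $e^R$ are bounded by a constant. For a pair field, (4.1) gives $|e^R|\le A\varepsilon_R$. For a bounded field, $|e^R|\le2\|F\|_\infty$. For a field with modulus $\omega$, $|e^R|\le C\omega(\varepsilon_R)$. Lemma 4.1 applies in each case.

**Finite costs, bounded fields and $U=\mathbb R^d$ (Theorem 3.5).** For $0<\theta<1$ define
$$X^\theta_t:=X_{\theta t},\qquad u^\theta_t:=\theta u_{\theta t}-(1-\theta)F(X_{\theta t},\mu_{\theta t}).$$
Since $F$ does not depend explicitly on time, this is an ensemble, with marginals $\mu^\theta_t=\mu_{\theta t}$. By convexity, for every $r\ge0$,
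$$\psi_r(u^\theta_t)\le\theta\,\psi(u_{\theta t})+(1-\theta)\,\bar\psi\Big(\|F\|_\infty+\frac r{1-\theta}\Big).\tag{6.1}$$
Thus the slowed ensemble satisfies (4.2) with $\rho=2\|F\|_\infty$. Lemma 4.1, together with (6.1) for $r=0$, yields
$$\mathcal E^+(\mu^\theta,\nu^\theta)\le\theta^{-1}\mathcal C(X,u)+(1-\theta)\,\bar\psi(\|F\|_\infty).$$
As $\theta\to1$ we have $\mu^\theta\to\mu$ uniformly. Moreover, for bounded continuous $\zeta$,
$$\int\zeta\cdot d\nu^\theta=\mathbb E\int_0^{\theta T}\zeta(t/\theta,X_t)\cdot u_t\,d\lambda+O(1-\theta)\longrightarrow\int\zeta\cdot d\nu.$$
We conclude by the lower semicontinuity of $\mathcal E^+$.

**Osgood fields (Theorem 3.6(2)).** For fixed $R$, sample independent copies $(X^i,u^i)$ of the uncorrected pair $(X,u)$ under $\mathbb P_R$. Let $\boldsymbol x^N$ be any solution of (1.1) with controls $u^i$ and initial points $X_0^i$. Apply Gronwall's inequality first to $\frac1N\sum_i|x^N_i|$ and then to each agent. All agents stay in a ball depending on $R$ but not on $N$. Writing $\mu^N_t=\mu[\boldsymbol x^N(t)]$, we deduce from (2.1) that
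$$\alpha_N:=\sup_{i,t}\big(|F^N(x_i^N,\boldsymbol x^N)-F(x_i^N,\mu_t^N)|+|L^N(x_i^N,\boldsymbol x^N)-L(x_i^N,\mu^N_t)|\big)\to0.$$

For each $R$ fix a realization obeying the law of large numbers, as in Lemma 4.1. Then let $R=R(N)\to\infty$ slowly enough that $\alpha_N\to0$, the families $(X^i,u^i)_{i\le N}$ converge to $(\mu,\nu)$, and
$$\frac1N\sum_i\int\psi(u^i)\,d\lambda\to\mathbb E\int\psi(u)\,d\lambda.$$

Put $\beta_N:=\sup_tW_1(\frac1N\sum_i\delta_{X^i_t},\mu_t)$ and $D_N(t):=\frac1N\sum_i|x^N_i(t)-X^i_t|$. By the concavity of $\omega$,
$$D_N(t)\le T\alpha_N+C\int_0^t\omega\big(2D_N(s)+\beta_N\big)\,ds.$$
Since $\alpha_N,\beta_N\to0$, Osgood's lemma gives $\|D_N\|_\infty\to0$. Thus $\mu^N\to\mu$ uniformly.

Let $\zeta$ be $1$-Lipschitz with $|\zeta|\le1$. For every $n$, replacing $X^i$ by $x_i^N$ changes the integral of $\zeta$ against the control measure by at most
$$n\|D_N\|_\infty+\frac2N\sum_i\int_{\{|u^i|>n\}}|u^i|\,d\lambda.$$
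By superlinearity, the second term tends to zero as $n\to\infty$, uniformly in large $N$. Hence the control measures still converge to $\nu$.

Finally, the linear growth of $L$ makes $\mu\mapsto\int L(x,\mu)\,d\mu$ continuous on $\mathcal P_1$, so the running costs converge as well. $\square$

### 6.2. Gaps for pair fields and bounded fields

Let $\psi$ be non-tame, and take $\xi$ from Lemma 2.3. We prove the remaining assertions of Theorems 3.4 and 3.5 by one construction with three variants:

- **(a)** a pair field, for arbitrary $U$;
- **(b)** a bounded field, when $\psi$ is not finite;
- **(c)** a bounded field, when $U\ne\mathbb R^d$.

Set $e=0$ in (a) and (b). In (c), let $e$ be a unit vector orthogonal to $U$. Fix a unit vector $\mathsf n\in\mathbb R^d$ and put $\varrho:=1+(c_\psi+1)T$.

STEP 1: (**The groups.**) Start with $h_0=1$ and $C_0=0$. Given $h_{k-1}$ and $C_{k-1}$, put $S_k:=\max(k,2C_{k-1})$. By Lemma 2.3 we can choose $a_k$ with $\psi(a_k)<\infty$ such that
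$$b_k:=a_k+2^{-k}\xi,\qquad h_k:=2h_{k-1}(1+\psi(a_k)),\qquad p_k:=2^{-k}/h_k$$
satisfy $\psi(b_k)>S_k/p_k$. In (b) we keep the $a_k$ bounded.

Let $v_k=0$ in (a) and (b), and $v_k=a_k+e$ in (c). In each case some complement $V_k$ of $U$ contains $v_k$. Define
$$z_k:=8\varrho h_k\mathsf n,\qquad Z_k:=\{z_k+tv_k:0\le t\le T\},\qquad\Omega_k:=B(z_k,\varrho h_k).$$
Since $|a_k|\le c_\psi h_k$, we have $Z_k\subset\Omega_k$. Apply Lemma 5.1 to $V_k,Z_k,\Omega_k,b_k$, with
$$g=S_k/p_k,\qquad D=1+|v_k-b_k|,\qquad\eta=1.$$
It provides $\chi_k$ and $C_k$, which completes the recursion.

STEP 2: (**The field.**) Choose $\zeta_k\in C_c^\infty(B(z_k,2\varrho h_k);[0,1])$ equal to $1$ on $\Omega_k$. These balls lie in the shells $6\varrho h_k<|x|<10\varrho h_k$, which are disjoint and tend to infinity. Put
$$m_k(\mu):=\frac1{p_k}\int\chi_k\,d\mu\quad\text{in (a)},\qquad m_k(\mu):=\min\Big(1,\frac1{p_k}\int\chi_k\,d\mu\Big)\quad\text{in (b), (c)},$$
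and
$$F(x,\mu):=e+\sum_{k\ge1}\zeta_k(x)\big(v_k-e-b_k+2^{-k}m_{k+1}(\mu)\,\xi\big).$$
The sum is locally finite and takes values in $U$. In (b) we have $|F|\le1+\sup_k|a_k|$, and in (c) we have $|F|\le2$. In (a), $F$ is the pair field of the smooth kernel
$$K(x,y)=\sum_{k\ge1}\zeta_k(x)\big(-b_k+2h_{k+1}\chi_{k+1}(y)\,\xi\big).$$
Since $h_k\le|x|$ on the support of $\zeta_k$ and $2h_{k+1}\le|y|$ on that of $\chi_{k+1}$, we have $|K(x,y)|\le1+c_\psi|x|+|y|$. Thus $F$ is admissible in all three variants.

STEP 3: (**The continuum.**) Let
$$\mu_t:=\Big(1-\sum_kp_k\Big)\delta_{te}+\sum_kp_k\,\delta_{z_k+tv_k}.$$
Its first moment is finite, because $\sum_kp_kh_k=1$. We have $m_k(\mu_t)=1$ for all $k$ and $t$. Consequently $F(te,\mu_t)=e$ and $F(z_k+tv_k,\mu_t)=v_k-a_k$.

Give the $k$-th atom the control $a_k$, and the atom at $te$ the control $0$. This defines an ensemble with control cost $\sum_kp_k\psi(a_k)\le1$. Conditions (1) and (2) of Lemma 5.2 therefore hold.

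STEP 4: (**Finite systems.**) An agent in $\Omega_k$ satisfies
$$\dot x_i-u_i+b_k=v_k+2^{-k}m_{k+1}(\mu^N_t)\,\xi.$$
So (5.1) holds with $\kappa=1$ and $s=m_{k+1}(\mu_t^N)$. Averaging (5.2) over the agents gives
$$S_k\int m_k(\mu_t^N)\,d\lambda\le2\mathcal J+1+C_k\int m_{k+1}(\mu^N_t)\,d\lambda.$$
As $C_k\le S_{k+1}/2$, this implies (5.4). Lemma 5.2 completes the proofs of Theorems 3.4 and 3.5. $\square$

**Remark 6.1.** In (a), the running cost can be taken smooth and independent of $\mu$. With $S_k\ge6M$ and $L(x)=M(1-\chi_k(x))/p_k$, estimate (5.5) gives $E^N\ge M/p_k-1$, whereas $E(\mu_0)\le M/p_k-M+1$.

The example can also be made second order. For $x=(q,p)$ and $U=\{q=0\}$, take $\mathsf n\in U^\perp$ and $V_k=U^\perp$, and add $(p,0)$ to $K$. The new term vanishes at the atoms, lies in $V_k$, and is bounded on $\Omega_k$. Only the constant $D$ in Step 1 changes.

### 6.3. Necessity of moderation and of the moment condition

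Let $\psi$ be finite, and suppose that one of the two hypotheses of Theorem 3.3 fails. Since $\mu_0$ is now prescribed, the continuum has to build the chain before using it. Put $\tau:=T/6$ and let $X_0$ have law $\mu_0$.

STEP 1: (**Creating a heavy tail.**) We claim that there is a $U$-valued random variable $w$, with $\mathbb E\psi(w)\le1$, such that $X_\tau:=X_0+\tau w$ satisfies
$$\mathbb E\,\bar\psi\big(B(1+|X_\tau|)\big)=\infty\qquad\text{for some }B>0.$$
If the moment condition fails, take $w=0$.

Otherwise $\psi$ is not moderated, and Lemma 2.2 gives $w_k\in U$ with $\bar\psi(2|w_k|)\ge2^k(1+\psi(w_k))$. Independently of $X_0$, select $w=w_k$ with probability $2^{-k}/(1+\psi(w_k))$, and $w=0$ with the remaining probability. Then $\mathbb E\psi(w)\le1$ and $\mathbb E\bar\psi(2|w|)=\infty$. On an event $\{|X_0|\le R\}$ of positive probability we have $2|w|\le2(R+|X_\tau|)/\tau$. The claim follows by independence.

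STEP 2: (**The continuum.**) We define an ensemble for the zero field, with controls constant on each of four time intervals. On $[0,\tau]$ the control is $w$.

Let $\Lambda$ be the lattice generated by an orthonormal basis of $U$. On $[\tau,2\tau]$, use a bounded control to round the $U$-component of $X_\tau$ to a point of $\Lambda$. The law $\sigma$ of $X_{2\tau}$ is concentrated on $\Lambda+U^\perp$. After increasing $B$, it satisfies
$$\int\bar\psi\big(B(1+|x|)\big)\,d\sigma=\infty.\tag{6.2}$$

Put $r_0:=\max_{t\le2\tau}\mathsf r(\mu_t)$. On $[2\tau,3\tau]$, use an independent fair coin to select half of the population. Move that half with a fixed control, so large that $r_1:=\mathsf r(\mu_{3\tau})\ge r_0+2$, and keep the other half at rest.

On $[3\tau,T]=[T/2,T]$ all controls vanish. The total control cost is finite, and
$$\mu_t\ge\sigma/2\qquad\text{for }t\ge2\tau.\tag{6.3}$$

STEP 3: (**The groups.**) Put $c:=B(4+r_1)+c_\psi$ and $C_0=0$. At stage $k\ge1$, set $S_k:=\max(k,2C_{k-1})$. Choose $R_k\ge k$ such that all earlier cutoff functions are supported in $B(0,R_k)$.

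The measure $\sigma$ is carried by the countably many disjoint cells
$$(z+U^\perp)\cap\{n\le|x|<n+1\},\qquad z\in\Lambda,\quad n=0,1,\dots$$
Since $\bar\psi$ is finite, the integral (6.2) remains infinite outside any ball. By inner regularity, we can choose finitely many compact sets $Z_j$, $j\in J_k$, in distinct cells with $n_j\ge R_k+1$, such that
$$g_j:=\tfrac12\bar\psi\big(B(2+n_j)\big)>0,\qquad\sum_{j\in J_k}g_j\,\sigma(Z_j)\ge2S_k.\tag{6.4}$$

Take $b_j\in U$ with $|b_j|\le B(2+n_j)$ and $\psi(b_j)=2g_j$. Take cutoffs $\zeta_j\in C_c(\{|x|>n_j-1\};[0,1])$ with disjoint supports, each equal to $1$ on an open set $\Omega_j\supset Z_j$. Apply Lemma 5.1 to $U^\perp,Z_j,\Omega_j,b_j,g_j$, with
$$D=|b_j|,\qquad\eta=\frac1{(1+c)\,\#J_k}.$$
Let $\chi_j$ be the resulting functions, and let $C_k$ be the sum of the resulting constants. This completes stage $k$.

STEP 4: (**The field.**) Define
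$$s_k(\mu):=\min\Big(1,\frac1{S_k}\sum_{j\in J_k}g_j\int\chi_j\,d\mu\Big),\qquad m_k(\mu):=\big(1-|\mathsf r(\mu)-r_1|\big)_+\,s_k(\mu),$$
$$F(x,\mu):=-\min\big(1,(\mathsf r(\mu)-r_0)_+\big)\sum_{k\ge1}\big(1-s_{k+1}(\mu)\big)\sum_{j\in J_k}\zeta_j(x)\,b_j.$$
The sum is locally finite and $U$-valued, and $|F(x,\mu)|\le B(3+|x|)$. So $F$ is admissible.

This field vanishes along the curve of Step 2. For $t\le2\tau$ its first factor is zero. For $t\ge2\tau$, (6.3) and (6.4) give $s_k(\mu_t)=1$ for all $k$. Step 2 thus provides an ensemble for $F$, and conditions (1) and (2) of Lemma 5.2 hold.

STEP 5: (**Finite systems.**) Given $(\boldsymbol x,\boldsymbol u)\in\mathscr A^N$, put $\kappa(t):=(1-|\mathsf r(\mu^N_t)-r_1|)_+$. Its derivative is bounded by $\frac1N\sum_i|\dot x_i|$, and vanishes where $\mathsf r(\mu^N_t)>r_1+1$. Therefore
$$\int|\dot\kappa|\,d\lambda\le c\,(1+\mathcal J).$$
Where $\kappa>0$, the first factor of $F$ equals one. At those times, an agent in $\Omega_j$ with $j\in J_k$ satisfies
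$$\dot x_i-u_i+b_j=s_{k+1}(\mu_t^N)\,b_j.$$
Hence (5.1) holds with $s=s_{k+1}(\mu_t^N)$. Sum (5.2) over $j\in J_k$ and average over the agents. Since the $\Omega_j$ are disjoint,
$$S_k\int m_k(\mu^N_t)\,d\lambda\le2\mathcal J+C_k\int m_{k+1}(\mu_t^N)\,d\lambda+(1+\mathcal J).$$
This implies (5.4), and Lemma 5.2 completes the proof of Theorem 3.3. $\square$

### 6.4. A gap with compact support and prescribed modulus

It remains to prove Theorem 3.6(3). Here a sampling error forces every agent off a prescribed curve, and Peano's nonuniqueness amplifies the deviation. Put $\tau:=T/3$ and take $\xi$ from Lemma 2.3.

STEP 1: (**A control that cannot be corrected.**) We construct a $\tau$-periodic Borel function $w:\mathbb R\to U$ such that
$$\int_0^\tau\psi(w)\,ds\le\tau,\qquad\int_I\psi(w+f\xi)\,ds=\infty\tag{6.5}$$
for every nonempty open interval $I$ and every measurable $f$ with $\inf_If>0$.

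Let $(I_k)$ list the open subintervals of $(0,\tau)$ with rational endpoints, each infinitely often. Choose successively disjoint, compact, nowhere dense sets $D_k\subset I_k$ of Lebesgue measure $0<|D_k|\le1$. By Lemma 2.3, choose $a_k$ with $\psi(a_k)<\infty$, and then Borel sets $D_k'\subset D_k$, such that
$$\psi(a_k+\xi/k)>\frac{1+\psi(a_k)}{|D_k|},\qquad|D'_k|=\frac{|D_k|}{1+\psi(a_k)}.$$
Set $w:=\sum_ka_k\mathbf 1_{D_k'}$ on $[0,\tau)$. The first inequality in (6.5) follows from $\sum_k|D_k|\le\tau$.

Since $\psi(a_k+\xi/k)>\psi(a_k)$, convexity gives $\psi(a_k+r\xi)\ge\psi(a_k+\xi/k)$ for $r\ge1/k$. Any interval $I$ contains translates, by multiples of $\tau$, of infinitely many $D_k'$. Each of those with $1/k\le\inf_If$ contributes at least $1$ to the second integral. This proves (6.5).

STEP 2: (**The field and the continuum.**) Use orthogonal coordinates
$$x=(y,s,z,\hat x)\in U\times\mathbb R\times\mathbb R\times\mathbb R^{d-2-\dim U}.$$
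Put $\gamma(s):=\int_0^sw$, and let $G:=\{(\gamma(s),s):s\in\mathbb R\}$ be its graph, a closed set. Define
$$\mathsf k(s):=\sum_{n\ge1}2^{-n}\cos(2\pi ns/\tau),$$
$$K(x,x'):=\Big(-\mathsf k(s')\,\xi,\ \ 1,\ \ \omega(|z|\wedge1)+\big(1\wedge\operatorname{dist}((y,s),G)\big),\ \ 0\Big),$$
where $s'$ is the $s$-coordinate of $x'$. Only the $U$-component depends on $x'$, so $K$ defines a bounded pair field. This field has modulus $\omega$, because $\omega$ is subadditive and $\omega(r)\ge\omega(1)(r\wedge1)$.

Let $S$ be uniform on $[0,\tau]$. As $\mathsf k$ has mean zero,
$$X_t:=(\gamma(S+t),\,S+t,\,0,\,0),\qquad u_t:=w(S+t)$$
is an ensemble. Its control cost is at most $1$, and its initial law $\mu_0$ has compact support.

STEP 3: (**Every agent leaves the graph.**) In any finite system,
$$\dot s_i=1,\qquad\dot y_i=u_i-f(t)\xi,\qquad f(t):=\frac1N\sum_j\mathsf k(s_j(0)+t).$$
The function $f$ is continuous and $\tau$-periodic, with mean zero. It is not identically zero. Otherwise all Fourier coefficients of nonzero order of $\frac1N\sum_j\delta_{s_j(0)}$ on $\mathbb R/\tau\mathbb Z$ would vanish, and this atomic measure would be uniform. Hence $\inf_If>0$ for some open interval $I\subset(\tau,2\tau)$.

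If $(y_i,s_i)$ stayed in $G$ throughout $I$, then $u_i=w(s_i)+f\xi$ almost everywhere on $I$. The cost would be infinite by (6.5). So in a system of finite cost each agent spends positive time off $G$ during $I$, and
$$z_i(2\tau)>z_i(\tau)\qquad\text{for every }i.$$

STEP 4: (**Amplification.**) Since $\omega$ is not Osgood, there is $z_*>0$ with
$$\int_0^{z_*}\frac{dr}{\omega(r\wedge1)}=\frac\tau2.$$
By Step 3, either $z_i(2\tau)>0$ or $z_i(\tau)<0$. We integrate $\dot z_i\ge\omega(|z_i|\wedge1)$, forward in the first case and backward in the second. This gives $|z_i|\ge z_*$ on $[5\tau/2,3\tau]$ or on $[0,\tau/2]$, respectively.

For $L(x):=6M\min(1,|z|/z_*)$ we conclude that $E^N(\boldsymbol x_0)\ge M$ for all $N$ and $\boldsymbol x_0$, while $E(\mu_0)\le1$. As $M$ is arbitrary, the field has a gap at $\mu_0$. $\square$

**Remark 6.2.** The finite agent values need not converge at all. Keep only the odd frequencies in $\mathsf k$. Then $f\equiv0$ exactly when the empirical measure of the $s_j(0)$ on $\mathbb R/\tau\mathbb Z$ is invariant under translation by $\tau/2$. This is impossible for odd $N$, so $E^N(\boldsymbol x_0)\ge M$ for all initial data. For even $N$, agents starting at $(\gamma(j\tau/N),j\tau/N,0,0)$ can follow $G$ with total cost at most $1$, and these initial data converge to $\mu_0$.

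## References

[1] G. Alberti, F. Serra Cassano, Non-occurrence of gap for one-dimensional autonomous functionals, in *Calculus of Variations, Homogenization and Continuum Mechanics*, World Scientific, 1994, 1–17.

[2] G. Albi, S. Almi, M. Morandotti, F. Solombrino, Mean-field selective optimal control via transient leadership, *Appl. Math. Optim.* 85 (2022), article 22.

[3] L. Ambrosio, G. Crippa, Continuity equations and ODE flows with non-smooth velocity, *Proc. Roy. Soc. Edinburgh Sect. A* 144 (2014), 1191–1244.

[4] G. Cavagnari, S. Lisini, C. Orrieri, G. Savaré, Lagrangian, Eulerian and Kantorovich formulations of multi-agent optimal control problems: equivalence and Gamma-convergence, *J. Differential Equations* 322 (2022), 268–364.

[5] A. Cecchin, S. Daudin, J. Jackson, M. Martini, Quantitative convergence for mean field control with common noise and degenerate idiosyncratic noise, *Electron. J. Probab.* 30 (2025).

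[6] F. Cucker, S. Smale, Emergent behavior in flocks, *IEEE Trans. Automat. Control* 52 (2007), 852–862.

[7] M. Fornasier, S. Lisini, C. Orrieri, G. Savaré, Mean-field optimal control as Gamma-limit of finite agent controls, *European J. Appl. Math.* 30 (2019), 1153–1186. References to statements and proofs are to the March 2018 version, arXiv:1803.04689.

[8] M. Fornasier, F. Solombrino, Mean-field optimal control, *ESAIM Control Optim. Calc. Var.* 20 (2014), 1123–1152.

[9] D. Lacker, Limit theory for controlled McKean–Vlasov dynamics, *SIAM J. Control Optim.* 55 (2017), 1641–1672.

[10] M. Lavrentieff, Sur quelques problèmes du calcul des variations, *Ann. Mat. Pura Appl.* 4 (1927), 7–28.

[11] S. Munoz, The optimal rate of convergence in mean field control via recoupled shadow flows, arXiv:2607.11062 (2026).
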